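# Offset Spaces and the Stability of Regularized Kernel Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

When a regularized kernel method has an unpenalized offset space, the offset may fail to exist or to be unique, but the penalized part of the solution is always well defined. We ask for which finite dimensional offset spaces this part is also stable. First, we show that for convex Lipschitz losses the answer is governed by one function $\omega$, built from the kernel and the linear relations among the values of the offset functions. The largest effect of deleting one of $\ell$ examples has order $\omega(1/\ell)$. The distribution-free distance from the infinite sample solution is at most of order $\omega(1/\sqrt\ell)$, and this is the minimax rate for the absolute loss. Second, for a continuous strictly positive definite kernel on a compact connected manifold, we prove that a space of continuous offsets gives a stable method if and only if it is a Haar space. In two or more input dimensions this excludes every such space of dimension greater than one. Finally, we compute $\omega$ for polynomial offsets on an interval, and we show that, even for a fixed distribution, an affine offset can slow convergence from $\ell^{-1/2}$ to $\ell^{-1/4}$, up to a logarithm.

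**Keywords:** statistical learning, reproducing kernel Hilbert spaces, offset spaces, stability, Haar spaces

## 1. Introduction

Many learning algorithms leave part of the hypothesis unpenalized. Examples are the bias of a Support Vector Machine, the polynomial part of a smoothing spline (Wahba, 1990) and the parametric part of a semiparametric machine (Smola et al., 1999). De Vito et al. (2004) treat these cases together through the problem

$$\min_{(f,g)\in\mathcal H\times\mathcal B}\left\{\int_{X\times Y}V(y,f(x)+g(x))\,d\rho(x,y)+\lambda\|f\|_{\mathcal H}^2\right\}.\tag{1}$$

Here $V$ is a convex loss, $\mathcal H$ is a reproducing kernel Hilbert space (RKHS), $\mathcal B$ is the offset space, and $\rho$ is either the distribution of the data or an empirical measure. They characterize the solutions and study existence and uniqueness. In particular, the penalized part $f$ is unique for every offset space, whereas $g$ need not be unique even for constant offsets (their Propositions 11 and 12).

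The remaining requirement for a well-posed problem is stability, and it is natural to ask it of the part that is unique. *For which offset spaces does $f$ depend stably on the data?* Since the functional is strongly convex in $f$ whatever $\mathcal B$ is, one might expect the answer to be all of them. We show that it is very few.

We give three groups of results. First, we associate with $(\mathcal H,\mathcal B)$ a modulus, independent of the loss, and use it to bound from above and below the sensitivity of $f$ to the data. Second, we show that on a connected domain stability is equivalent to the Haar condition of approximation theory. For instance, the penalized part of a Gaussian Support Vector Machine on a square moves by $O(1/\ell)$ when one example is deleted if the offset is constant. If the offset is affine, it can move by an amount independent of $\ell$. Third, we determine the resulting rates for polynomial offsets in one dimension, and the worst convergence exponent for a fixed distribution.

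Section 2 reviews earlier work and Section 3 fixes the notation. The general bounds are in Section 4 and the characterization of stable offset spaces is in Section 5. Sections 6 and 7 treat polynomial offsets and fixed distributions. The appendix collects auxiliary facts.

## 2. Putting the Results in Context

Without offset the theory is well developed. Bousquet and Elisseeff (2002) show that deleting one example moves the solution by $O(1/(\lambda\ell))$. Zhang (2001) and Steinwart (2003) compare the solutions for two measures by combining a quantitative representer theorem with the monotonicity of the subgradient, and we start from the same idea. Lipschitz continuity in total variation is proved by Christmann and Steinwart (2004), weak continuity by Hable and Christmann (2011), and joint stability in the measure, the kernel and $\lambda$ by Christmann et al. (2018).

The closest work with an offset is that of Hush et al. (2007). They show that the Support Vector Machine with a constant offset retains a partial form of stability, although the offset itself is unstable. See also the span bounds of Vapnik and Chapelle (2000). We therefore claim no novelty for the rate $1/\ell$ with constant offsets. We are not aware of earlier sharp bounds for general offset spaces, or of a characterization of the stable ones.

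Our main tool is the conformal decomposition of a vector into circuits (Rockafellar, 1969). Its use in sensitivity analysis is classical (Granot and Veinott, 1985; Cook et al., 1986) and leads to bounds in terms of the largest ratio between two entries of a circuit (Ekbatani et al., 2021). Taken over all training sets, this ratio is infinite already for affine offsets on an interval. The modulus introduced below measures circuits through the kernel, and so separates harmless imbalance from harmful imbalance.

The absence of multivariate Haar spaces is the theorem of Mairhuber (1956) and Curtis (1959). What we add is the equivalence between the Haar condition and stability.

## 3. Notation and Assumptions

### 3.1 Input and Output Spaces

The input space $X$ is a locally compact second countable Hausdorff space, $Y\subset\mathbb R$ is closed, and $Z=X\times Y$. For a finite signed measure $\mu$ we write $\mu(f)=\int f\,d\mu$, and $\|\mu\|_1$ is the total mass of $|\mu|$. If $\alpha$ is a bounded function and $\rho$ a measure on $Z$, then $\alpha\rho$ denotes the marginal on $X$ of $\alpha\,d\rho$.

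### 3.2 Loss Functions

The loss $V:Y\times\mathbb R\to[0,+\infty)$ is measurable, and $V(y,\cdot)$ is convex and $L$-Lipschitz for every $y$. For lower bounds we need two labels that pull in opposite directions.

**Definition 1** *The loss is non-degenerate if there are $y_+,y_-\in Y$ and $a,r>0$ such that*

$$\partial V(y_+,w)\subset(-\infty,-a]\ \text{ for } w<r,\qquad \partial V(y_-,w)\subset[a,+\infty)\ \text{ for } w>-r.$$

The usual losses have this property. For the hinge loss, and for the absolute loss with $\pm1\in Y$, one can take $L=a=r=1$.

### 3.3 Hypothesis Space and Learning Functionals

The space $\mathcal H$ is a separable RKHS with norm $\|\cdot\|$ and measurable kernel $K$, and $K(x,x)\le\kappa^2$ for some $\kappa>0$. The space $\mathcal B$ consists of bounded measurable functions and has finite dimension $m\ge1$. We set $K\mu=\int K_x\,d\mu(x)$, so that $\langle K\mu,f\rangle=\mu(f)$. We write $\mu\perp\mathcal B$ if $\mu(g)=0$ for all $g\in\mathcal B$.

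Let $\mathcal M$ be the set of positive measures on $Z$ of mass at most one with $\int V(y,0)\,d\rho<\infty$, and let $\mathcal P$ be its subset of probability measures. For $\rho\in\mathcal M$ and $\lambda>0$ define

$$I_\rho[s]=\int V(y,s(x))\,d\rho,\qquad F_\rho(f)=\inf_{g\in\mathcal B}I_\rho[f+g]+\lambda\|f\|^2.$$

The infimum is convex and Lipschitz in $f$. Hence $F_\rho$ has a unique minimizer $f_\rho$, and

$$\lambda\|f-f_\rho\|^2\le F_\rho(f)-F_\rho(f_\rho).\tag{2}$$

Every solution of Problem (1) has penalized part $f_\rho$.

We use the representer theorem of De Vito et al. (2004, Theorem 2), with the sign of $\alpha$ reversed. It states that $(f,g)$ solves Problem (1) if and only if there is a measurable *coefficient function* $\alpha$ such that

$$\alpha(x,y)\in-\partial V(y,f(x)+g(x))\ \ \rho\text{-a.e.},\qquad 2\lambda f=K(\alpha\rho),\qquad \alpha\rho\perp\mathcal B.\tag{3}$$

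Masses smaller than one are covered by rescaling $\lambda$. Redefining $\alpha$ on a null set by means of the right derivative of $V$, we may assume that the inclusion holds everywhere. In particular $|\alpha|\le L$.

For a training set $S=(z_1,\dots,z_\ell)$ with empirical measure $\rho_S$, write $f_S$ and $F_S$ for $f_{\rho_S}$ and $F_{\rho_S}$. Let $f_{S^i}$ correspond to $\rho_S-\frac1\ell\delta_{z_i}$. We study

$$\beta_\ell=\sup_{S,i}\|f_S-f_{S^i}\|,\qquad e_\ell=\sup_{\rho\in\mathcal P}\mathbb E\|f_S-f_\rho\|,\qquad e_\ell^*=\inf_{\hat f}\sup_{\rho\in\mathcal P}\mathbb E\|\hat f(S)-f_\rho\|.$$

In the expectations $S$ is drawn i.i.d. from $\rho$, and the infimum runs over all estimators.

### 3.4 Circuits of the Offset Space

A finite set $A\subset X$ is *independent* if it carries no non-zero measure $\mu\perp\mathcal B$. It is *unisolvent* if, in addition, it has $m$ points. Every independent set is contained in a unisolvent one. A unisolvent set $A=\{x_1,\dots,x_m\}$ has a Lagrange basis $l_1,\dots,l_m$ of $\mathcal B$ and an interpolation operator $\Pi_Af=\sum_jf(x_j)l_j$.

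**Definition 2** *A circuit is a non-zero finitely supported measure $c\perp\mathcal B$ such that every proper subset of its support is independent. Let $c_{\min}>0$ be the smallest absolute value of its atoms. The circuit modulus is*

$$\omega(t)=\sup\{\|Kc\|\ :\ c\text{ is a circuit},\ \|c\|_1\le1,\ c_{\min}\le t\},\qquad t>0,$$

*with $\sup\emptyset=0$.*

For a unisolvent set $A$ put

$$c_{A,x}=\delta_x-\sum_{j=1}^ml_j(x)\delta_{x_j}.$$

This measure vanishes if $x\in A$. Otherwise it spans the measures on $A\cup\{x\}$ that annihilate $\mathcal B$, and so it is a circuit. Conversely, let $x_0$ be a smallest atom of a circuit $c$, and complete the other atoms to a unisolvent set $A$. This gives a *standard form*

$$c=c_0\,c_{A,x_0}=\sum_{j=0}^mc_j\delta_{x_j},\qquad |c_0|=c_{\min}.$$

By homogeneity, $\omega(t)$ is the least constant such that all circuits satisfy

$$\|Kc\|\le\omega(t)\max\{\|c\|_1,\ c_{\min}/t\}.\tag{4}$$

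Thus $\omega$ is non-decreasing and at most $\kappa$, and $\omega(t)/t$ is non-increasing. Since $c_{A,x}(f)=(f-\Pi_Af)(x)$, the slope of $\omega$ at the origin is the worst interpolation error over all sets of nodes:

$$\Gamma:=\lim_{t\to0}\frac{\omega(t)}t=\sup_c\frac{\|Kc\|}{c_{\min}}=\sup_A\sup_{\|f\|\le1}\|f-\Pi_Af\|_\infty\in[0,+\infty].\tag{5}$$

## 4. Sensitivity of the Regularized Solution

We state the general bounds, comment on them, and then give the proof.

### 4.1 Main Theorem

**Theorem 3** *Under the assumptions of Section 3 the following hold.*

1. *If $\rho,\rho'\in\mathcal M$ and $\|\rho-\rho'\|_1\le\varepsilon$, then*
$$\|f_\rho-f_{\rho'}\|\le\frac L{2\lambda}\min\{3\omega(\varepsilon),\ \Gamma\varepsilon\}.$$
*In particular, $\beta_\ell$ satisfies this bound with $\varepsilon=1/\ell$.*

2. *For every $\ell$,*
$$e_\ell\le\frac{3(m+1)L}{2\lambda}\,\omega(\ell^{-1/2}).$$

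3. *If $V$ is non-degenerate and $\ell\ge2m+2$, then*
$$\min\{\beta_\ell,\ 4e^*_\ell\}\ge\min\left\{\frac a{4\lambda}\,\omega(1/\ell),\ \frac r\kappa\right\}.$$
*Moreover, $\liminf_{\ell\to\infty}\ell\beta_\ell\ge a\Gamma/(2\lambda)$.*

4. *If $Y=\mathbb R$ and $V(y,w)=|y-w|$, then $e_\ell^*\ge\omega(\ell^{-1/2})/(16\lambda)$.*

We make three comments.

First, $\beta_\ell$ has the exact order $\omega(1/\ell)$ for every non-degenerate loss. The classical rate $1/\ell$ holds if and only if $\Gamma<\infty$. For the hinge and absolute losses the constant is exact as well:

$$\lim_{\ell\to\infty}\ell\beta_\ell=\frac\Gamma{2\lambda}.$$

Second, let $\mathcal B$ consist of the functions that are constant on each cell of a finite partition. The circuits are the multiples of $\delta_x-\delta_{x'}$ with $x\ne x'$ in one cell. Hence $\Gamma$ is the supremum of $\|K_x-K_{x'}\|$ over such pairs, and $\beta_\ell\le\kappa L/(\lambda\ell)$ however many cells there are.

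Third, one continuous covariate can destroy stability. Let $X=[-1,1]^2$ with coordinates $(u,v)$, let $K(x,x')=uu'$ and let $\mathcal B=\operatorname{span}\{1,v\}$. For $0<\varepsilon<1$ the circuit

$$c=\tfrac12\left[(1-\varepsilon)\delta_{(1,0)}+\varepsilon\delta_{(1,1)}-\delta_{(-1,\varepsilon)}\right]$$

has $\|c\|_1=\|Kc\|=1$, so $\omega\equiv1$. Thus $\beta_\ell$ does not tend to zero for ridge logistic regression in which the intercept and the coefficient of $v$ are unpenalized.

### 4.2 Proof of the Main Theorem

By Eq. (3), the difference of two penalized parts is the image under $K$ of a measure that annihilates $\mathcal B$. We split this measure into circuits. Monotonicity of the subgradient shows that only the circuits meeting the perturbation matter, and the total size of their smallest atoms is bounded by the size of the perturbation. For the lower bounds we place the data on a single circuit.

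**Lemma 4** *Let $\sigma,\tau$ be finite signed measures on $X$ with $\gamma=\sigma+\tau\perp\mathcal B$. Let $h\in\mathcal H$, and suppose that $\phi\,d\sigma\le0$ for some $\phi\in h+\mathcal B$. Then, for all $t>0$,*

$$\gamma(h)\le\omega(t)\left(\|\gamma\|_1+\frac{\|\tau\|_1}t\right)\|h\|.$$

**Proof** Write $d\gamma=\chi\,d|\gamma|$ with $\chi=\pm1$, and let $P=\{\chi\phi>0\}$. On $P$ we have $\chi=\operatorname{sgn}\phi$, so

$$|\gamma|(P)=\int_P\operatorname{sgn}\phi\,d\sigma+\int_P\operatorname{sgn}\phi\,d\tau\le\|\tau\|_1.$$

By item 1 of Proposition 13, there is a finitely supported positive measure $\nu$ that gives the same integrals as $|\gamma|$ to $1$, $\mathbf 1_P$, $\chi h$ and all $\chi g$ with $g\in\mathcal B$. Then $\chi\nu\perp\mathcal B$. By item 2 of that proposition, $\chi\nu=\sum_kc^k$, where the $c^k$ are circuits whose atoms have the sign $\chi$. In particular $\sum_k|c^k|=\nu$.

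We have $c^k(h)=c^k(\phi)$. If this number is positive, then $c^k$ has an atom in $P$, and hence $c^k_{\min}\le|c^k|(P)$. By Eq. (4),

$$c^k(h)\le\omega(t)\left(\|c^k\|_1+\frac{|c^k|(P)}t\right)\|h\|.$$

This inequality is trivial if $c^k(h)\le0$. Summing over $k$ proves the claim. ■

For the next two lemmas and for items 1–3 we assume that Problem (1) has a solution for every measure in $\mathcal M$. The bounds on $f_\rho$ in items 1–3 and in Lemma 6 then follow in general by applying them to the loss $V_\eta$ of Lemma 12 and letting $\eta\to0$. For item 2 this step uses Fatou's lemma.

**Lemma 5** *Let $\rho,\rho'\in\mathcal M$, let $\alpha$ be a coefficient function for $\rho$, and put $\xi=\alpha\rho'-\alpha\rho$ and $h=f_{\rho'}-f_\rho$. For every $t>0$ and every unisolvent set $A$,*

$$2\lambda\|h\|\le\omega(t)\left(2L+\|\xi\|_1/t\right),\tag{6}$$

$$2\lambda\|h\|\le\left\|\int Kc_{A,x}\,d\xi(x)\right\|+\omega(t)\Big(2L+(1+1/t)\sum_j|\xi(l_j)|\Big).\tag{7}$$

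**Proof** Let $s=f_\rho+g$ and $s'=f_{\rho'}+g'$ be the two solutions, and let $\alpha'$ be a coefficient function of the second. Put $\sigma=(\alpha'-\alpha)\rho'$ and $\phi=s'-s$. Since $\partial V(y,\cdot)$ is monotone, $\phi\,d\sigma\le0$. By Eq. (3),

$$\sigma+\xi=\alpha'\rho'-\alpha\rho\perp\mathcal B,\qquad\|\sigma+\xi\|_1\le2L,\qquad2\lambda\|h\|^2=(\sigma+\xi)(h).\tag{8}$$

Lemma 4 with $\tau=\xi$ gives Eq. (6).

Now take $\tau=\sum_j\xi(l_j)\delta_{x_j}$, which agrees with $\xi$ on $\mathcal B$. Then $\sigma+\tau\perp\mathcal B$, $\|\sigma+\tau\|_1\le2L+\|\tau\|_1$, and

$$2\lambda\|h\|^2=(\sigma+\tau)(h)+\Big\langle\int Kc_{A,x}\,d\xi(x),\,h\Big\rangle.$$

Lemma 4 gives Eq. (7). ■

**Lemma 6** *Let $V$ be non-degenerate and let $c=\sum_{j=0}^mc_j\delta_{x_j}$ be a circuit in standard form. Put $z_j=(x_j,y_+)$ if $c_j\ge0$ and $z_j=(x_j,y_-)$ otherwise. Let $\rho=\sum_jp_j\delta_{z_j}\in\mathcal M$. If $p_0=0$, then $f_\rho=0$. If $p_j\ge|c_j|$ for all $j$, then*

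$$\|f_\rho\|\ge\min\left\{\frac{a\|Kc\|}{2\lambda},\ \frac r\kappa\right\}.\tag{9}$$

**Proof** Let $s=f_\rho+g$ be a solution. The measure $\alpha\rho$ annihilates $\mathcal B$ and is carried by $\{x_0,\dots,x_m\}$. Hence $\alpha\rho=\theta c$ and $2\lambda f_\rho=\theta Kc$ for some $\theta\in\mathbb R$. If $p_0=0$, then $\theta=0$.

Suppose that $p_j\ge|c_j|$ for all $j$. If $\operatorname{sgn}(c_j)s(x_j)<r$ for some $j$ with $c_j\ne0$, then Definition 1 gives $\theta|c_j|\ge ap_j$, so that $\theta\ge a$. Otherwise

$$r\|c\|_1\le c(s)=c(f_\rho)\le\kappa\|f_\rho\|\,\|c\|_1.$$

In both cases Eq. (9) holds. ■

**Proof [of Theorem 3]**

*Item 1.* In Eq. (6) we have $\|\xi\|_1\le L\varepsilon$. The choice $t=\varepsilon$ gives the first bound. If $\Gamma<\infty$, the limit $t\to0$ gives the second.

*Item 2.* Fix $B>1$ and a basis $g_1,\dots,g_m$ of $\mathcal B$. As in the classical choice of Fekete nodes, take $A$ such that $|\det(g_i(x_j))|$ is within a factor $B$ of its supremum. By Cramer's rule $\|l_j\|_\infty\le B$, and so $\|Kc_{A,x}\|\le(1+mB)\,\omega(1)$.

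Apply Eq. (7) with $\rho'=\rho_S$ and $t=\ell^{-1/2}$. Integrals with respect to $\xi$ are centered averages of $\ell$ independent terms. Bounding their second moments gives

$$\mathbb E|\xi(l_j)|\le LBt,\qquad\mathbb E\left\|\int Kc_{A,x}\,d\xi\right\|\le L(1+mB)\,t\,\omega(1)\le L(1+mB)\,\omega(t).$$

Hence $2\lambda\,\mathbb E\|f_S-f_\rho\|\le3L(1+mB)\,\omega(t)$, and we let $B\to1$.

*Item 3.* Let $c$ be a circuit in standard form with $\|c\|_1\le1/2$ and $|c_0|\le1/\ell$. Take $\lceil\ell|c_j|\rceil$ copies of each point $z_j$ of Lemma 6. These are at most $\ell/2+m+1\le\ell$ examples, and we add copies of $z_1$ to reach $\ell$. The example $z_0$ occurs exactly once. Deleting it shows, by Lemma 6, that $\beta_\ell$ is at least the right side of Eq. (9).

Applying this to half of each circuit in the definition of $\omega(1/\ell)$ gives the bound on $\beta_\ell$. Any fixed circuit, rescaled so that $c_{\min}=1/\ell$, is admissible for large $\ell$. Together with Eq. (5), this gives the bound on $\liminf\ell\beta_\ell$.

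Next let $\|c\|_1\le1/2$ and $|c_0|\le1/(2\ell)$. Let $\rho_1$ be a probability measure as in Lemma 6, with $p_0=|c_0|$ and all $p_j\ge|c_j|$. Obtain $\rho_0$ by moving the mass at $z_0$ to $z_1$. Then

$$\|\rho_1-\rho_0\|_1\le\frac1\ell,\qquad\|f_{\rho_1}-f_{\rho_0}\|\ge\min\left\{\frac{a\|Kc\|}{2\lambda},\ \frac r\kappa\right\}.\tag{10}$$

Item 3 of Proposition 13 gives the bound on $e^*_\ell$.

*Item 4.* Let $c$ be a circuit in standard form with $\|c\|_1\le1$ and $|c_0|\le\ell^{-1/2}$. Put

$$f_\pm=\pm\frac{Kc}{8\lambda},\qquad s_\pm=f_\pm-\Pi_Af_\pm,$$

and choose $M>|s_\pm(x_0)|$. Choose positive numbers $p_j\ge|c_j|/2$, $j=1,\dots,m$, with sum $1/2$, and define

$$\rho_\pm=\sum_{j=1}^mp_j\delta_{(x_j,0)}+\left(\frac14\pm\frac{c_0}8\right)\delta_{(x_0,M)}+\left(\frac14\mp\frac{c_0}8\right)\delta_{(x_0,-M)}.$$

Set $\alpha(x_0,M)=1$, $\alpha(x_0,-M)=-1$ and $\alpha(x_j,0)=\pm c_j/(4p_j)$. Since $s_\pm$ vanishes on $A$ and $\alpha\rho_\pm=\pm c/4$, Eq. (3) holds. Thus $f_{\rho_\pm}=f_\pm$.

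The squared Hellinger distance between $\rho_+$ and $\rho_-$ is at most $c_0^2/4\le1/(4\ell)$. Item 3 of Proposition 13 gives $e_\ell^*\ge\|f_+-f_-\|/4=\|Kc\|/(16\lambda)$. ■

## 5. The Stable Offset Spaces

### 5.1 Motivations

Consider a Gaussian Support Vector Machine in the plane with an affine offset. Place many positive examples at $(\pm1,0)$ and many negative ones at $(0,\varepsilon)$. A steep affine function fits all of them at no cost, so $f=0$.

Now add one positive example at $(0,1)$. If $\varepsilon$ is of order $1/\ell$, this example makes the steep function too expensive, and the kernel part has to take over. The cause is that three distinct points can be nearly collinear. The next theorem shows that, on a connected domain, degeneracy of distinct nodes is the only obstruction to stability.

### 5.2 Main Theorem

Recall that $\mathcal B$ is a *Haar space* if every set of $m$ distinct points is unisolvent.

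**Theorem 7** *Let $X$ be a compact connected manifold of dimension $d\ge1$, possibly with boundary. Assume that $K$ and the functions in $\mathcal B$ are continuous, that $K\mu\ne0$ for every non-zero finitely supported $\mu\perp\mathcal B$, and that $V$ is non-degenerate. The following are equivalent.*

1. *$\mathcal B$ is a Haar space.*
2. *$\omega(t)\to0$ as $t\to0$.*
3. *$\beta_\ell\to0$.*
4. *$e_\ell\to0$.*
5. *$e^*_\ell\to0$.*

*If $Y$ is compact and $V$ is continuous, they are also equivalent to the following.*

6. *The map $\rho\mapsto f_\rho$ is continuous from $\mathcal P$, with the weak topology, to $\mathcal H$.*

**Corollary 8** *If $d\ge2$, these conditions hold if and only if $\mathcal B$ is spanned by a single function without zeros.*

The hypothesis on the kernel holds whenever $K$ is strictly positive definite, so no amount of smoothness repairs a non-Haar offset. By item 5, for such an offset no estimator approximates $f_\rho$ uniformly over all distributions.

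The instability is also visible in the predictions. Since $\sigma+\xi\perp\mathcal B$, Eq. (8) and Lemma 12 give

$$\lambda\|f_{\rho'}-f_\rho\|^2\le L\inf_{g\in\mathcal B}\|f_{\rho'}-f_\rho+g\|_\infty.$$

Hence no rule for selecting the offsets can compensate for it.

Finally, items 1–3 remain equivalent for the square loss on $Y=[-M,M]$. On finite samples solutions exist and Eq. (3) holds with $\alpha=2(y-s(x))$. Comparison with $s=0$ gives $\int\alpha^2d\rho\le4M^2$. When one example is deleted we therefore have $\|\sigma+\xi\|_1\le4M$ and $\|\xi\|_1\le2M\ell^{-1/2}$, and Lemma 4 yields $\beta_\ell\le3M\omega(\ell^{-1/2})/\lambda$. The lower bound on $\beta_\ell$ is unchanged, because the proof of Lemma 6 does not use the Lipschitz condition.

### 5.3 Proof

**Proof [of Theorem 7]** Items 2–5 are equivalent by Theorem 3.

*1 implies 2.* Let $c^n$ be circuits with $\|c^n\|_1\le1$ and $c^n_{\min}\to0$, written in standard form. Every subsequence has a further subsequence along which the $m+1$ points and weights converge. The limit measure annihilates $\mathcal B$ and has at most $m$ atoms, so it is zero by the Haar condition. Since $x\mapsto K_x$ is continuous, $Kc^n\to0$.

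*2 implies 1.* The space of $m$-point subsets of $X$ is connected. This is clear for an interval or a circle. For $d\ge2$ the points can be moved one at a time, because the complement of a finite set is path connected.

The unisolvent sets form a non-empty open subset of this space. If $\mathcal B$ is not a Haar space, this subset is proper and hence not closed. So there are unisolvent sets $A_n=\{x^n_j\}$ converging to a set $A$ of $m$ distinct points that is not unisolvent.

Fix a unisolvent set $\{\bar x_i\}$ with Lagrange basis $\bar l_i$, and let $l_j^n$ be the Lagrange basis of $A_n$. The matrices $(\bar l_i(x^n_j))_{ij}$ converge to a singular matrix, so their inverses $(l^n_j(\bar x_i))_{ji}$ are unbounded. Thus, for some $i$ and along a subsequence,

$$\Lambda_n=\sum_j|l^n_j(\bar x_i)|\to\infty.$$

For large $n$ we have $\bar x_i\notin A_n$, and $c^n=c_{A_n,\bar x_i}/(1+\Lambda_n)$ is a circuit with $\|c^n\|_1=1$ and $c^n_{\min}\to0$. Along a further subsequence the weights converge and define a measure $c\perp\mathcal B$ on $A$. The points of $A$ are distinct, so $\|c\|_1=1$. It follows that $\omega(t)\ge\|Kc\|>0$ for every $t$.

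*6 implies 2.* The space $\mathcal P$ is compact in the Prokhorov metric, which is dominated by the total variation distance. Hence $\rho\mapsto f_\rho$ is uniformly continuous in total variation. Equation (10) then forces $\omega(1/\ell)\to0$.

*2 implies 6.* Suppose first that solutions always exist and that $\partial V/\partial w$ is jointly continuous. Then $\alpha$ is continuous. As $\rho'\to\rho$ weakly, all the integrals with respect to $\xi$ in Eq. (7) tend to zero. Therefore $\limsup\|f_{\rho'}-f_\rho\|\le L\omega(t)/\lambda$ for every $t$, which proves continuity.

We reduce to this case by two approximations, both uniform in $\rho$. Averaging $V(y,\cdot)$ over $[w-\varepsilon,w+\varepsilon]$ makes the derivative jointly continuous and changes $V$ by at most $L\varepsilon$. By Eq. (2), it changes $f_\rho$ by at most $\sqrt{2L\varepsilon/\lambda}$.

To obtain existence, pass to the loss $V_\eta=V+\eta q$ of Lemma 12. For $0<\eta'<\eta$, let $s,s'$ be solutions for $V_\eta,V_{\eta'}$ and the same $\rho$, with coefficient functions $\alpha,\alpha'$. Then

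$$\alpha+(\eta-\eta')q'(s)\in-\partial V_{\eta'}(y,s).$$

Lemma 4 therefore applies with $\gamma=(\alpha'-\alpha)\rho$, $\tau=(\eta-\eta')q'(s)\rho$, $\phi=s'-s$ and $t=\eta$. Letting $\eta'\to0$ gives

$$2\lambda\|f^\eta_\rho-f_\rho\|\le(2L+2\eta+1)\,\omega(\eta).$$

The right side tends to zero with $\eta$ and does not depend on $\rho$. ■

**Proof [of Corollary 8]** This is the argument of Mairhuber and Curtis. If $d\ge2$ and $m\ge2$, two of $m$ distinct points can be exchanged along a path without collisions. The determinant $\det(g_i(x_j))$ of a basis of $\mathcal B$ changes sign, so it vanishes on the way. For $m=1$, the Haar condition says that the generator has no zeros. ■

## 6. Polynomial Offsets on an Interval

On an interval the polynomials of a given degree form a Haar space, and the question becomes quantitative. For $0<\varepsilon\le1/k$ define

$$\Delta_{x,\theta}=\sum_{j=0}^k(-1)^{k-j}\binom kj\delta_{x+j\theta},\qquad W_k(\varepsilon)=\sup\|K\Delta_{x,\theta}\|,$$

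where the supremum is over $0<\theta\le\varepsilon$ and $[x,x+k\theta]\subset[0,1]$. This is the modulus of smoothness of order $k$ of the map $x\mapsto K_x$.

**Proposition 9** *Let $X=[0,1]$, let $K$ be continuous, and let $\mathcal B$ be the polynomials of degree at most $k$, where $k\ge1$. If $\mathcal H\not\subset\mathcal B$, then $\omega(\varepsilon^k)\asymp W_k(\varepsilon)$, with constants independent of $\varepsilon$.*

As an example, let $\mathcal H$ be the Sobolev space of integer order $n\ge1$. If $n\le k$, the Cauchy–Schwarz inequality applied to $f^{(n)}$ gives $W_k(\varepsilon)=O(\varepsilon^{n-1/2})$, and a bump of width $\varepsilon$ attains this order. If $n>k$, then $f^{(k)}$ is bounded on the unit ball and $W_k(\varepsilon)\asymp\varepsilon^k$. For every non-degenerate loss, Theorem 3 gives

$$\beta_\ell\asymp\ell^{-\vartheta},\qquad\vartheta=\min\left\{1,\frac{2n-1}{2k}\right\}.$$

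For the absolute loss on $Y=\mathbb R$ it also gives $e_\ell\asymp e_\ell^*\asymp\ell^{-\vartheta/2}$. The classical rates hold exactly when $k\le n-1$. Thus the offset space of a smoothing spline is the largest polynomial space that preserves them.

**Proof** *Upper bound.* Let $\|f\|\le1$. By item 4 of Proposition 13 there is a function $\psi$ with

$$\|f-\psi\|_\infty+\varepsilon^k\|\psi^{(k)}\|_\infty\le C_kW_k(\varepsilon).$$

For a circuit in standard form, Newton's formula for the interpolation error gives

$$c(\psi)=c_0\big(\psi[x_0,\dots,x_k]-\psi[x_1,\dots,x_{k+1}]\big)\prod_{j=1}^k(x_0-x_j).$$

Each divided difference is at most $\|\psi^{(k)}\|_\infty/k!$ in absolute value. If $\|c\|_1\le1$ and $|c_0|\le\varepsilon^k$, it follows that $|c(f)|\le2C_kW_k(\varepsilon)$.

*Lower bound.* Let $\sigma=\Delta_{x,\theta}$ with $\theta\le\varepsilon$, and let $\tau=-(k\theta)^k\Delta_{0,1/k}$. Then $\gamma=\sigma+\tau\perp\mathcal B$, $\|\gamma\|_1\le2^{k+1}$ and $\|\tau\|_1\le(2k\varepsilon)^k$.

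The support $A$ of $\sigma$ is unisolvent. Take $h=K\gamma$ and $\phi=h-\Pi_Ah$, so that $\phi\,d\sigma=0$. Lemma 4 with $t=\varepsilon^k$ yields

$$\|K\sigma\|\le\|K\gamma\|+\|K\tau\|\le\big(2^{k+1}+(2k)^k\big)\,\omega(\varepsilon^k)+\kappa(2k)^k\varepsilon^k.$$

Since $\mathcal H\not\subset\mathcal B$, we have $\omega(1)>0$. The inequality $\varepsilon^k\le\omega(\varepsilon^k)/\omega(1)$ completes the proof. ■

## 7. Convergence for a Fixed Distribution

The distributions used in the lower bounds above depend on $\ell$. When $\rho$ is fixed, $f_S$ converges at a polynomial rate for every offset space, provided Problem (1) has a solution. The exponent, however, can be half the usual one.

### 7.1 A General Bound

**Proposition 10** *If Problem (1) has a solution for $\rho\in\mathcal P$, then $\|f_S-f_\rho\|=O_P(\ell^{-1/4})$.*

**Proof** We reweight the sample so that the last condition in Eq. (3) holds exactly, using the calibration weights of Deville and Särndal (1992). Let $\alpha$ be a coefficient function for $\rho$, let $g_1,\dots,g_m$ be a basis of $\mathcal B$, and put $\zeta_i=\alpha(z_i)(g_1(x_i),\dots,g_m(x_i))^\top$.

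These vectors are i.i.d., bounded and centered, and almost surely they lie in the range of their covariance. On that range, $\hat\Sigma=\frac1\ell\sum_i\zeta_i\zeta_i^\top$ converges to an invertible operator. With $\bar\zeta$ the sample mean, set

$$w_i=1-\zeta_i^\top\hat\Sigma^{-1}\bar\zeta,\qquad\tilde\rho=\frac1\ell\sum_iw_i\delta_{z_i},\qquad\varepsilon=\max_i|w_i-1|=O_P(\ell^{-1/2}).$$

With probability tending to one these are well defined and $\varepsilon\le1/2$. Then $\tilde\rho\in\mathcal M$ and $\alpha\tilde\rho\perp\mathcal B$.

Integrating the subgradient inequality for $V$ shows that $2\lambda f_\rho-K(\alpha\tilde\rho)$ is a subgradient of $F_{\tilde\rho}$ at $f_\rho$. By Eq. (2),

$$\lambda\|f_{\tilde\rho}-f_\rho\|\le\|K(\alpha\rho-\alpha\rho_S)\|+\kappa L\varepsilon=O_P(\ell^{-1/2}).$$

Since $V\ge0$, we also have $(1-\varepsilon)F_S\le F_{\tilde\rho}\le(1+\varepsilon)F_S$. A second use of Eq. (2) gives

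$$\lambda\|f_{\tilde\rho}-f_S\|^2\le\frac{2\varepsilon}{1-\varepsilon}F_S(f_S)\le4\varepsilon\,I_{\rho_S}[0]=O_P(\ell^{-1/2}).\qquad■$$

### 7.2 A Counterexample

With a constant offset, Theorem 3 gives the rate $\ell^{-1/2}$ for all distributions. With an affine offset, the exponent in Proposition 10 cannot be improved. The following result applies, for example, to the Gaussian kernel.

**Proposition 11** *Let $X=[-1,1]\times[0,1]$, $Y=[-1,1]$ and $V(y,w)=|y-w|$, and let $\mathcal B$ be the affine functions. Assume that $K$ is continuous and that $f(-1,0)+f(1,0)\ne2f(0,0)$ for some $f\in\mathcal H$. Then there are $\rho\in\mathcal P$ and $C_*>0$ such that Problem (1) has a unique solution for $\rho$ and*

$$\liminf_{\ell\to\infty}\ \mathbb P\left(\|f_S-f_\rho\|\ge\frac{C_*}{\ell^{1/4}\log\ell}\right)>0.$$

**Proof** Let $v$ denote the second coordinate function. Constants $C$ may depend on $K$, $\lambda$ and $\rho$, but not on $\ell$ or on the index $k$ used below.

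*The distribution.* Put $x_\pm=(\pm1,0)$, $x_*=(0,1)$ and $A=\{x_+,x_-,x_*\}$. Let $v_j=2^{-j}$ and $x_j=(0,v_j)$. By assumption there is $\psi\in\mathcal H+\mathcal B$ that vanishes on $A$ and has $\psi(0,0)=2$. Choose $j_0\ge2$ such that $\psi(x_j)\ge1$ for $j\ge j_0$. Let $p_j$ be proportional to $j^{-3}$, with $\sum_{j\ge j_0}p_j=1/8$.

The measure $\rho$ gives

- mass $1/4$ to each of $(x_+,0)$ and $(x_-,0)$;
- mass $1/8$ to each of $(x_*,0)$ and $(x_*,1)$;
- mass $p_j$ to each of $(x_j,-1)$ and $(x_j,v_j/j)$, for $j\ge j_0$.

Then $D(s)=I_\rho[s]-I_\rho[0]$ equals

$$\frac{|s(x_+)|+|s(x_-)|+\operatorname{dist}(s(x_*),[0,1])}4+2\sum_{j\ge j_0}p_j\operatorname{dist}\big(s(x_j),[-1,v_j/j]\big).$$

Any solution must therefore have $f=0$ and $g=bv$, with $0\le b\le1/j$ for all $j\ge j_0$. The unique solution is $(0,0)$.

*The sampling noise.* Put $\varepsilon=\ell^{-1/2}$. Let $T$ be the sum of $|\rho_S(z)-\rho(z)|$ over the atoms $z$ whose input is not $x_*$, and let $U=\rho_S(x_*,1)-\rho_S(x_*,0)$. We have $\mathbb ET\le C_0\varepsilon$, where $C_0=\sum_z\sqrt{\rho(z)}<\infty$.

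Given the counts of those atoms, $\ell U$ is a sum of $n$ independent random signs, with $|n/\ell-1/4|\le T$. By Markov's inequality and the central limit theorem, the event

$$T\le2C_0\varepsilon,\qquad(2C_0+1)\varepsilon\le U\le(2C_0+2)\varepsilon$$

has probability bounded away from zero for large $\ell$. We work on this event, on which $\|\rho_S-\rho\|_1\le C\varepsilon$.

Up to an additive constant, the empirical functional is $\Phi=D(s)+N(s)+\lambda\|f\|^2$, where

$$N(s)=\int\big(|y-s(x)|-|y|\big)\,d(\rho_S-\rho).$$

For all $s,s'$ and all $0\le b\le b'\le1$,

$$|N(s)-N(s')|\le C\varepsilon\|s-s'\|_\infty,\qquad N(b'v)-N(bv)\le(T-U)(b'-b)\le-\varepsilon(b'-b).\tag{11}$$

*A lower bound on the minimum.* Let $s=f_S+g$ be an empirical solution, which exists because the absolute loss is coercive. Fix $k>j_0$. Interpolating at $A$ gives

$$\|s-s(x_*)v\|_\infty\le C\big(D(s)+\|f_S\|\big).$$

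The formula for $D$ also gives $s(x_*)\ge-4D(s)$ and $s(x_k)\le v_k/k+D(s)/(2p_k)$. If $b$ is the point of $[0,1/k]$ nearest to $s(x_*)$, these three inequalities imply

$$\|s-bv\|_\infty\le C\left(\frac{D(s)}{p_kv_k}+\frac{\|f_S\|}{v_k}\right).$$

Suppose that $\varepsilon/(p_kv_k)$ is below a suitable constant. When we apply Eq. (11), the error term containing $D(s)$ is then absorbed by the term $D(s)$ of $\Phi$, and we obtain

$$\min\Phi\ge N(v/k)-C\varepsilon\|f_S\|/v_k.\tag{12}$$

*An upper bound on the minimum.* Put

$$\theta=\frac{v_k}{k(k-1)},\qquad\bar s=\frac v{k-1}-\theta\psi.$$

For $j_0\le j<k$ it is clear that $\bar s(x_j)\le v_j/j$. The same holds for $j=k+i$ with $i\ge0$, because

$$\frac{v_j}{k-1}-\frac{v_j}j=\frac{(i+1)2^{-i}v_k}{j(k-1)}\le\theta.$$

For large $k$ we also have $\bar s\ge-1$, and hence $D(\bar s)=0$. The penalized part of $\bar s$ has norm at most $C\theta$. By Eq. (11),

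$$\min\Phi\le N(v/k)-\varepsilon\theta/v_k+C\theta(\varepsilon+\theta).\tag{13}$$

*Choice of $k$.* Equations (12) and (13) give, for a constant $C_1$,

$$C_1\|f_S\|\ge\theta\left(1-C_1v_k-C_1v_k\theta/\varepsilon\right).$$

Let $k>j_0$ be the least integer with $v_k^2/(k(k-1))\le\varepsilon/(4C_1)$. Then $k\asymp\log\ell$ and $v_k\asymp k\sqrt\varepsilon$. In particular $\varepsilon/(p_kv_k)\to0$, as required for Eq. (12). For large $\ell$ the bracket is at least $1/2$, and $\theta\asymp\sqrt\varepsilon/k\asymp\ell^{-1/4}/\log\ell$. ■

## 8. Conclusion

Strong convexity makes the penalized part of a regularized solution unique, but its stability depends on how well the offset space interpolates. The circuit modulus measures this dependence for all non-degenerate convex Lipschitz losses at once. Piecewise constant offsets and the offsets of univariate smoothing splines keep the classical rates. For strictly positive definite kernels on a compact connected manifold of dimension at least two, no finite dimensional space of continuous offsets of dimension greater than one is stable.

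These results concern the solution itself, and they do not rule out good bounds on its expected risk. We have also not determined the exact order of $e_\ell$ for every loss. For the hinge loss, Theorem 3 only places it between $\omega(1/\ell)$ and $\omega(1/\sqrt\ell)$.

## Appendix A. Auxiliary Results

The first lemma removes the need to assume that an optimal offset exists.

**Lemma 12** *Let $q(w)=\sqrt{1+w^2}$ and $V_\eta=V+\eta q$ with $\eta>0$. This loss is $(L+\eta)$-Lipschitz. If $V$ is non-degenerate and $\eta<a$, then $V_\eta$ is non-degenerate with constants $a-\eta$ and $r$. For every $\rho\in\mathcal M$, Problem (1) with loss $V_\eta$ has a solution, and its penalized part $f_\rho^\eta$ tends to $f_\rho$ as $\eta\to0$.*

**Proof** The claims on the constants follow from $|q'|\le1$. Let $\mathcal B'$ be a complement in $\mathcal B$ of the functions that vanish $\rho$-almost everywhere. On $\mathcal H\times\mathcal B'$ the functional is convex, continuous and at least

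$$\lambda\|f\|^2-\eta\kappa\|f\|+\eta\|g\|_{L^1(\rho)}.$$

It is therefore coercive and attains its minimum.

The corresponding functionals $F^\eta_\rho$ decrease pointwise to $F_\rho$ as $\eta\to0$. By Eq. (2),

$$\lambda\|f^\eta_\rho-f_\rho\|^2\le F_\rho(f_\rho^\eta)-F_\rho(f_\rho)\le F^\eta_\rho(f_\rho)-F_\rho(f_\rho)\to0.\qquad■$$

Equation (2) also shows that $S\mapsto f_S$ is measurable, since it is a limit of approximate minimizers chosen from a countable dense set. The remaining tools are classical.

**Proposition 13**

1. *(Richter, 1957.) Given a finite positive measure and finitely many integrable functions, there is a finitely supported positive measure that gives the same integrals to these functions.*

2. *(Rockafellar, 1969; see Ekbatani et al., 2021, Lemma 2.1.) Every vector $\gamma$ in a subspace of $\mathbb R^n$ is a finite sum of non-zero vectors $c^k$ of minimal support in that subspace, with $c^k_i\gamma_i>0$ whenever $c^k_i\ne0$.*

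3. *(Le Cam's two-point method; see Tsybakov, 2009, Chapter 2.) If $\rho_0,\rho_1\in\mathcal P$ satisfy $\|\rho_0^{\otimes\ell}-\rho_1^{\otimes\ell}\|_1\le1$, then $e^*_\ell\ge\|f_{\rho_0}-f_{\rho_1}\|/4$. The hypothesis holds if $\|\rho_0-\rho_1\|_1\le1/\ell$, or if $\int(\sqrt{d\rho_0}-\sqrt{d\rho_1})^2\le1/(4\ell)$.*

4. *(DeVore and Lorentz, 1993, Chapter 6, Theorem 2.4.) For $f\in C[0,1]$, $k\ge1$ and $\varepsilon>0$, there is a function $\psi$ with Lipschitz derivative of order $k-1$ such that*
$$\|f-\psi\|_\infty+\varepsilon^k\|\psi^{(k)}\|_\infty\le C_k\sup_{x,\ \theta\le\varepsilon}|\Delta_{x,\theta}(f)|,$$
*where $C_k$ depends only on $k$.*
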